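# Signed Receive Scaling in Over-the-Air Federated Learning: Exponentially Small Truncation Bias and a Matching Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning (OTA-FL) with truncated channel inversion, a client stays silent when its gradient is too large for its channel. A recent characterization certifies convergence, privacy, and participation through the receive scaling $\eta$, with an error floor of order $\eta^2$. We reduce this floor to $\exp(-\Omega(\eta^{-2}))$ without changing the clients. The server randomizes the receive scaling and reverses the sign of some updates. The privacy guarantee, the time-averaged participation envelopes, and all other convergence terms are preserved. The certified rate improves from $T^{-1/3}$ to $\sqrt{\ln T/T}$. We also prove a converse for arbitrary adaptive servers. In high dimension and for comparable clients, it determines the optimal round and privacy costs up to constants and shows that the logarithm is necessary.

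## 1. Introduction

OTA-FL uses the wireless channel to add client gradients. Each client inverts its fading coefficient and skips the round if inversion would exceed its power limit. Weak channels and large gradients are therefore underrepresented. The server receives only a noisy sum, so it cannot reweight individual contributions.

Anonymous (n.d., Theorem 2.1) quantifies this effect. Lowering the receive scaling reduces truncation and privacy loss but amplifies channel noise. Because of its truncation floor, that theorem needs order $\gamma^{-6}$ rounds to certify $\mathbb E\|\nabla F\|^2\le\gamma^2$. It also leaves open whether targets that it cannot certify are impossible. We therefore ask: *with the clients left unchanged, which convergence, privacy, and participation targets can a server meet?*

Our starting point is that the Rayleigh activation probability is exponential in $\eta^2$. Its rate depends on a private gradient norm, but its value at $\eta=0$ is always one. A single extrapolation to zero therefore corrects all clients and all gradient norms at once.

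Earlier floor-free methods use different transmitters. AirFL-Mem (Wen et al., 2023) keeps an error memory at each client. FedOAG (Xiang et al., 2026) keeps client state and reports update norms to the server. Both attain $O(T^{-1/2})$. Abrar & Michelusi (2025) use gradient-independent thresholds and known channel statistics, and their bias term vanishes when participation is equalized. These guarantees do not cover the stateless, norm-dependent rule studied here, for which we prove an unavoidable logarithmic loss. Kalarde et al. (2025) and Liang et al. (2025) optimize the receiver for privacy when inversion is feasible for all scheduled clients.

Our tools also have precedents. Temme et al. (2017) use noise extrapolation and signed sampling in quantum error mitigation, and Krebsbach et al. (2022) control the variance at high extrapolation order. Genans & Scornet (2026) debias SGD by deliberately increasing missingness in the data. Our nodes adapt the dual polynomials of Špalek (2008) and Bun & Thaler (2013). The converse builds on the chain of Carmon et al. (2020), the smooth progress indicator of Arjevani et al. (2023), and Chebyshev constructions as in Wu & Yang (2019). Our contributions are:

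- A strengthening of the certified characterization with an exponentially small floor.
- A converse showing that, for every server, receive scaling beyond an explicit level gives no further worst-case benefit.
- Matching round and privacy costs under both average and per-round participation constraints.

## 2. System Model and Signed η Characterization

There are $K$ clients with weights $p_k>0$ summing to one. The objective is $F=\sum_kp_kF_k$ on $\mathbb R^d$, with $F(\mathbf 0)-\inf F\le\Delta$. In round $t$ the server announces $(\mathbf w^t,\eta_t)$. Client $k$ draws a stochastic gradient $\mathbf g_k^t$ and observes $h_k^t\sim\mathrm{Rayleigh}(\mu_k)$. The server receives

$$\mathbf y^t=\eta_t\sum_kp_kI_k^t\mathbf g_k^t+\mathbf z^t,\qquad I_k^t=\mathbb 1\Big\{h_k^t\ge\frac{\eta_tp_k\|\mathbf g_k^t\|}{\sqrt{P_{\max}}}\Big\},\tag{1}$$

where $\mathbf z^t\sim\mathcal N(\mathbf 0,\sigma_z^2I_d)$. Objectives are $L$-smooth. Gradients are unbiased, with variance at most $\sigma_g^2$ and norm at most $G$. Appendix A gives the formal assumptions.

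Put $c_k=p_k^2G^2/(2\mu_k^2P_{\max})$, $a=\max_kc_k$, and $b=\min_kc_k$. Then

$$\Pr(I_k^t=1\mid\mathbf g_k^t,\eta_t)=\exp\big(-c_k\eta_t^2\|\mathbf g_k^t\|^2/G^2\big).\tag{2}$$

### 2.1. Extrapolated Truncation Envelopes

Anonymous (n.d.) defines the truncation, dropped-weight, and asymmetry envelopes

$$\bar q_k(\eta)=1-e^{-c_k\eta^2},\qquad\bar{\mathcal E}(\eta)=\sum_kp_k\bar q_k(\eta),\qquad\bar{\mathcal A}(\eta)=e^{-b\eta^2}-e^{-a\eta^2}.$$

Write $\bar G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf w^t)\|^2$. For the update $\mathbf w^{t+1}=\mathbf w^t-\alpha\mathbf y^t/\eta$ with $\alpha\le1/(12L)$, the sharper form of that paper's theorem gives

$$\bar G_T\le\frac{4\Delta}{\alpha T}+6L\alpha\big(\sigma_g^2+G^2\bar{\mathcal E}(\eta)\big)+6L\alpha\frac{\sigma_z^2d}{\eta^2}+2G^2\bar{\mathcal E}(\eta).\tag{3}$$

We use the nodes

$$\lambda_1=\tfrac13,\qquad\lambda_2=\tfrac83,\qquad\lambda_{j+2}=64j^2\quad(j\ge1).$$

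For an order $m\ge1$, define

$$\nu_j=\prod_{i\le m,\ i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad W=\sum_{j\le m}|\nu_j|,\qquad R_m(s)=1-\sum_{j\le m}\nu_je^{-\lambda_js}.$$

The *extrapolated envelope* is

$$\bar{\mathcal B}_m(\eta)=\sum_kp_k\sup_{0\le s\le c_k\eta^2}|R_m(s)|.$$

### 2.2. Signed η-Characterization

Algorithm 1 in Section 3 samples the scalings $\eta\sqrt{\lambda_j}$ according to $|\nu_j|$ and multiplies each update by $\operatorname{sgn}\nu_j$.

**Theorem 2.1 (Signed Receive-Scaling Characterization).** *Under Assumptions A.1–A.3, let $\eta>0$, $m\ge1$, $T\ge1$, and $0<\alpha\le1/(12L)$. Algorithm 1 has the following properties.*

**Convergence.**

$$\bar G_T\le\frac{4\Delta}{\alpha T}+4L\alpha\big(\sigma_g^2+G^2\bar{\mathcal E}(\eta)\big)+6L\alpha\frac{\sigma_z^2d}{\eta^2}+4G^2\bar{\mathcal B}_m(\eta)^2.\tag{4}$$

*Here $\bar{\mathcal B}_1\le\bar{\mathcal E}$ and $\bar{\mathcal B}_m(\eta)\le(24ma\eta^2)^m$. In particular, if $a\eta^2\le1/66$ and $m=\lfloor1/(66a\eta^2)\rfloor$, the last term is at most $4G^2e^{-2m}$.*

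**Privacy.** *For client $k$, the transcript satisfies zero-concentrated differential privacy (zCDP) with $\rho_k=2\eta^2p_k^2G^2T/\sigma_z^2$. It is therefore $(\rho_k+2\sqrt{\rho_k\ln(1/\delta)},\delta)$-DP.*

**Participation envelope.** *Every realized schedule satisfies $\eta_t\le8m\eta$ and*

$$\frac1T\sum_t\bar q_k(\eta_t)\le\bar q_k(\eta)\quad\text{for all }k.$$

*If $a>b$ and $\eta^2\le\eta_{\rm peak}^2=\ln(a/b)/(a-b)$, then also $\frac1T\sum_t\bar{\mathcal A}(\eta_t)\le\bar{\mathcal A}(\eta)$.*

The privacy bound equals that of the earlier theorem. Already at $m=1$, (4) improves on (3) whenever (3) is below the trivial bound $G^2$. The exponential gain requires changing the server, as the next result shows.

**Proposition 2.2 (Floor of fixed scaling).** *Let $a=b$ and $\sigma_g\ge G$. There is an instance on which the update $\mathbf w^{t+1}=\mathbf w^t-\alpha\mathbf y^t/\eta$ has $\liminf_T\bar G_T\ge G^2\bar{\mathcal E}(\eta)^2/16$ for all fixed $\alpha,\eta>0$.*

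### 2.3. Feasibility and Impossibility

A *server* is any rule that chooses $\mathbf w^t$, $\eta_t\le\eta_{\max}$, and a final output $\hat{\mathbf w}$ from the system parameters, its own randomness, and past received signals. We allow $\eta_{\max}=\infty$. A per-round limit on $\bar{\mathcal E}(\eta_t)$ corresponds to a finite cap. The server is *$\gamma$-accurate* if $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\gamma^2$ on every instance. Define

$$N=\frac{L\Delta\sigma_z^2d}{\gamma^4},\quad\ell=\ln\frac G\gamma,\quad S=\min\{a\eta_{\max}^2,\ell\},\quad\kappa=\max\Big\{1,\frac{\ell}{\ln(e\ell/S)}\Big\},$$

$$\psi(\eta)=\min\Big\{\eta^2,\frac S{b\kappa^2}\Big\}e^{-b\eta^2/16}.$$

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2.3 (Converse for all servers).** *Let $0<L\Delta\le G^2$ and $\sigma_g>0$. There is $\gamma_0>0$, depending only on $(L,\Delta,G,\sigma_g,\sigma_z,b)$, such that the following holds for $\gamma\le\gamma_0$ and $d\ge(G/\gamma)^3$. Every $\gamma$-accurate server with $T\le\exp(d^{1/4})$ rounds has, on some instance,*

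$$\mathbb E\sum_{t<T}\psi(\eta_t)\ge cN.\tag{5}$$

*If its transcript is $\rho_k$-zCDP for client $k$, then*

$$\rho_k\ge c\,\frac ba\,\rho_k^\star,\qquad\rho_k^\star=\frac{p_k^2G^2L\Delta d}{\gamma^4}.\tag{6}$$

The bound (6) concerns actual privacy, so no better accountant can avoid it.

**Corollary 2.4 (Optimal feasibility).** *In the regime of Theorem 2.3, also require $\frac1T\sum_t\bar{\mathcal E}(\eta_t)\le\tau$, where $\tau\in(0,1]$. Put*

$$T^\star=aN\Big(\frac{\kappa^2}S+\frac1\tau\Big).$$

*Algorithm 1 can be tuned to be $\gamma$-accurate and obey both participation constraints, with $T\le CT^\star$ and $\rho_k\le C\rho_k^\star$ for all $k$. Every $\gamma$-accurate server that obeys them with $T\le\exp(d^{1/4})$ has $T\ge c(b/a)T^\star$ and $\rho_k\ge c(b/a)\rho_k^\star$.*

For bounded $a/b$, one schedule is thus optimal in rounds and privacy simultaneously.

## 3. Algorithm

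**Algorithm 1: Signed receive scaling**

**Require:** $\eta,m,\alpha,T$. Set $\mathbf w^0=\mathbf 0$.

1. Draw $J_0,\dots,J_{T-1}$ independently with $\Pr(J_t=j)=|\nu_j|/W$.
2. If $\sum_t\lambda_{J_t}>T$, return to step 1.
3. For $t=0,\dots,T-1$, run (1) with $\eta_t=\eta\sqrt{\lambda_{J_t}}$ and set
$$\mathbf w^{t+1}=\mathbf w^t-\alpha\operatorname{sgn}(\nu_{J_t})\,\mathbf y^t/\eta_t.$$
4. Return a uniformly random element of $\mathbf w^0,\dots,\mathbf w^{T-1}$.

Steps 1–2 use no data and take at most two attempts on average.

The weights do not depend on the channel statistics. The proof of (4) uses only that the activation exponent at scaling $\eta$ lies in $[0,c_k\eta^2]$. It therefore also covers any unknown deterministic sequence of fading scales $\mu_k^t\ge\mu_k$.

## 4. Comparison of Guarantees

Fix the dimension and the other system parameters. Optimizing (3) gives order $T^{-1/3}$. In (4), the choices $m=\lceil\ln T\rceil$, $a\eta^2=1/(66m)$, and $\alpha\asymp(T\ln T)^{-1/2}$ give $O(\sqrt{\ln T/T})$.

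Table 1 compares round counts in the regime of the converse.

*Table 1. Rounds divided by $aN$, for $a=b$, fixed $\tau$, and $\gamma\to0$.*

| Guarantee | Normalized rounds | Optimal over servers |
|---|---|---|
| Earlier certificate (3) | $(G/\gamma)^2$ | No |
| Theorem 2.1 with $m=1$ | $G/\gamma$ | No |
| Corollary 2.4, fixed finite cap | $(\ell/\ln\ell)^2/(a\eta_{\max}^2)$ | Yes |
| Corollary 2.4, no cap | $\ell=\ln(G/\gamma)$ | Yes |

## 5. Conclusion

The server alone can make the truncation floor exponentially small, at the same certified privacy and average participation. The remaining cost is logarithmic in the accuracy and is unavoidable in high dimension. Rare rounds with heavy truncation help reach the optimum: forbidding them raises the overhead from $\ell$ to $(\ell/\ln\ell)^2$.

## References

Abrar, M. F. U. and Michelusi, N. Non-convex over-the-air heterogeneous federated learning: A bias–variance trade-off. arXiv:2510.26722, 2025.

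Anonymous. Certified characterization of privacy, participation, and convergence in over-the-air federated learning. Manuscript under review at ICML, n.d.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Bun, M. and Thaler, J. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191, 2013.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Genans, F. and Scornet, E. Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641, 2026.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

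Kalarde, F. M., Liang, B., Dong, M., Ahmed, Y. A. E., and Cheng, H. T. Privacy enhancement in over-the-air federated learning via adaptive receive scaling. arXiv:2510.03860, 2025.

Krebsbach, M., Trauzettel, B., and Calzona, A. Optimization of Richardson extrapolation for quantum error mitigation. arXiv:2201.08080, 2022.

Liang, H., Wen, H., Wu, K., and Xing, H. Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station. arXiv:2510.23463, 2025.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

Temme, K., Bravyi, S., and Gambetta, J. M. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119, 2017.

Wen, H., Xing, H., and Simeone, O. AirFL-Mem: Improving communication-learning trade-off by long-term memory. arXiv:2310.16606, 2023.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

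Xiang, M., Michelusi, N., Eldar, Y. C., and Su, L. Over-the-air federated learning in heterogeneous mobile wireless networks. arXiv:2609.32832, 2026.

## A. Model Details and Assumptions

**Assumption A.1 (Smoothness).** Each $F_k$ is $L$-smooth, and $F(\mathbf 0)-\inf F\le\Delta$.

**Assumption A.2 (Gradient oracles).** The gradient $\mathbf g_k^t$ is a fresh draw from a law depending only on $k$ and $\mathbf w^t$. It has mean $\nabla F_k(\mathbf w^t)$, variance at most $\sigma_g^2$, and norm at most $G$.

**Assumption A.3 (Channel).** Given the past and the server's choices, the gradients, fading coefficients, and noise of a round are mutually independent, with the stated laws.

Anonymous (n.d.) states only that fading is independent of the gradient norm. We use independence from the gradient vector, as in the usual physical model.

An *instance* is a collection of objectives and oracles satisfying A.1–A.2. The *transcript* is $(\eta_t,\mathbf y^t)_{t<T}$. It is *$\rho$-zCDP for client $k$* if the following holds for any two collections of $G$-bounded oracles differing only at $k$: the transcript laws have Rényi divergence $D_r\le r\rho$ for all $r>1$. This is the adjacency underlying the earlier sensitivity bound $2\eta p_kG$, and it includes changing one record.

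## B. Extrapolation Weights

**Lemma B.1.** *For all $m\ge1$ and $s\ge0$,*

$$1\le W\le\tfrac43,\qquad\sum_j|\nu_j|\lambda_j\le\tfrac23W,\qquad|R_m(s)|\le(24ms)^m.$$

*Proof.* The case $m=1$ is immediate, since $\nu_1=1$ and $R_1(s)=1-e^{-s/3}$. Let $m=n+2$. The $\nu_j$ are the Lagrange weights for evaluation at zero, so $\sum_j\nu_j=1$ and $W\ge1$.

Tripling the nodes leaves the weights unchanged and gives nodes $1$, $8$, and $x_j=192j^2$. Let $\Pi(x)=\prod_{j\le n}(1-x/x_j)^{-1}$. For $x\in\{1,8\}$ we have $1\le\Pi(x)\le(1-x\pi^2/1152)^{-1}$, so $\Pi(1)<1.01$ and $\Pi(8)<1.08$. The first two weights are $\nu_1=\frac87\Pi(1)$ and $\nu_2=-\frac17\Pi(8)$. Since

$$\prod_{i\le n,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(n!)^2}{(n-j)!(n+j)!}\le2,$$

the others satisfy $|\nu_{j+2}|\le16/((x_j-1)(x_j-8))$. Hence

$$\sum_j|\nu_{j+2}|(x_j-2)\le\frac{16}{184}\cdot\frac{\pi^2}6<0.15,\qquad\sum_j|\nu_{j+2}|<0.001.$$

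It follows that $W\le9.16/7+0.001<4/3$ and

$$\sum_j|\nu_j|(3\lambda_j-2)\le-\tfrac87+\tfrac{6.48}7+0.15<0.$$

Finally, the $m$th derivative of $\lambda\mapsto e^{-s\lambda}$ has magnitude at most $s^m$ on $[0,\infty)$. The interpolation remainder formula and $(m-1)!\le e(m/e)^m$ give

$$|R_m(s)|\le\frac{s^m}{m!}\prod_{j\le m}\lambda_j\le64^{m-2}(m-1)!\,s^m\le(24ms)^m.\qquad\square$$

## C. Proofs of the Main Characterization

### C.1. Convergence

First omit step 2, so that $J_t$ is independent of the past. Write $\tilde{\mathbf g}^t=\operatorname{sgn}(\nu_{J_t})\mathbf y^t/\eta_t$, and let $\mathbb E_t$ condition on rounds before $t$. By (2),

$$W\,\mathbb E_t\tilde{\mathbf g}^t=\nabla F(\mathbf w^t)-\sum_kp_k\mathbb E_t\big[\mathbf g_k^tR_m(c_k\eta^2\|\mathbf g_k^t\|^2/G^2)\big].$$

The last sum has norm at most $\beta=G\bar{\mathcal B}_m(\eta)$.

Put $x=\|\nabla F(\mathbf w^t)\|$. The full aggregate $\sum_kp_k\mathbf g_k^t$ has second moment at most $x^2+\sigma_g^2$. Its dropped part has squared norm at most $G^2\sum_kp_k(1-I_k^t)$. The expectation of this bound is at most $G^2\bar{\mathcal E}(\eta)$, because $\bar{\mathcal E}$ is increasing and concave in $\eta^2$ and $\mathbb E\lambda_{J_t}\le1$. Since $\eta_t^2\ge\eta^2/3$,

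$$\mathbb E_t\|\tilde{\mathbf g}^t\|^2\le2x^2+2V,\qquad V=\sigma_g^2+G^2\bar{\mathcal E}(\eta)+\frac{3\sigma_z^2d}{2\eta^2}.$$

Smoothness and $L\alpha\le1/12$ now give

$$\mathbb E_tF(\mathbf w^{t+1})\le F(\mathbf w^t)-\alpha\Big[\frac{x^2-x\beta}W-\frac{x^2}{12}\Big]+L\alpha^2V.$$

The bracket is at least $x^2/2-\beta^2$. Indeed, the required discriminant condition $W^{-2}\le4(W^{-1}-7/12)$ holds for $W^{-1}\in[3/4,1]$. Telescoping yields

$$\bar G_T\le\frac{2\Delta}{\alpha T}+2L\alpha V+2\beta^2.$$

The variables $\lambda_{J_t}-1/3$ are nonnegative with mean at most $1/3$. By Markov's inequality, step 2 accepts with probability at least $1/2$. Algorithm 1 is the process just analyzed, conditioned on acceptance. This conditioning at most doubles the expectation of a nonnegative variable, which proves (4).

The bounds on $\bar{\mathcal B}_m$ follow from $R_1(s)\le1-e^{-s}$, Lemma B.1, and $24/66<1/e$.

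### C.2. Privacy

We use four facts from Bun & Steinke (2016):

- Gaussians with covariance $\sigma_z^2I$ and means at distance $D$ have $D_r=rD^2/(2\sigma_z^2)$.
- Rényi divergence is jointly quasi-convex.
- zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Fix the schedule and the past transcript, and couple the other clients identically under the two adjacent collections. The noiseless sums differ by at most $2\eta_tp_kG$. The round therefore costs at most $2\eta_t^2p_k^2G^2/\sigma_z^2$. Step 2 ensures $\sum_t\eta_t^2\le T\eta^2$. Mixing over the data-independent schedule preserves the resulting bound.

### C.3. Participation

For $j\le m$ we have $\lambda_j\le64m^2$, so $\eta_t\le8m\eta$. Each $\bar q_k$ is increasing and concave in $\eta^2$, so step 2 and Jensen's inequality give its bound.

The function $u\mapsto e^{-bu}-e^{-au}$ is increasing and concave up to its maximum at $\eta_{\rm peak}^2$. Continuing it as a constant from that point gives a nondecreasing concave majorant. Jensen's inequality for this majorant gives the asymmetry bound. This completes the proof of Theorem 2.1. $\square$

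### C.4. Proof of Proposition 2.2

Let every $F_k=F$ depend only on the first coordinate $w$, with $F'(w)$ equal to $Lw$ clipped to $[-G/2,G]$. In that coordinate each oracle returns $G$ or $-G/2$, with mean $F'(w)$.

Put $s=a\eta^2$. By (2), the mean of the first coordinate of $\mathbf y^t/\eta$ is $\vartheta(F'(w^t)-v)$, for a constant $\vartheta>0$ and

$$v=G\,\frac{1-e^{-3s/4}}{1+2e^{-3s/4}}\ge\frac G4\bar{\mathcal E}(\eta).$$

The drift points toward $v/L$ and the increments have bounded second moments. Thus $\mathbb E(w^T-v/L)^2=O(T)$, and

$$\frac1T\sum_{t<T}\mathbb EF'(w^t)-v=-\frac{\mathbb Ew^T}{\alpha\vartheta T}\longrightarrow0.$$

Jensen's inequality gives $\liminf_T\bar G_T\ge v^2$. $\square$

## D. Proof of the Converse

The hard objective makes the server locate order $L\Delta/\gamma^2$ hidden vectors in sequence, each requiring order $d$ nats. The hard oracle limits a round to order $\gamma^2\psi(\eta_t)/\sigma_z^2$ nats.

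We take $\gamma_0$ small enough for the finitely many conditions below, including $\ell\ge12$. Put $Z=e\ell/S\ge e$. From $1\le\ln Z\le2\sqrt Z/e$ we obtain

$$\kappa\le\ell,\qquad S/\kappa\le2/\sqrt Z,\qquad S/\kappa^2\le2/\ell.\tag{7}$$

### D.1. The Objective

Let $1\le M\le d^{2/3}$. Split the coordinates into:

- blocks $\mathbf x_1,\dots,\mathbf x_M$, each of dimension $d_1=\lfloor d/(3M)\rfloor$;
- a block $\mathbf v$ of dimension $\lfloor d/3\rfloor$;
- one *spare* coordinate;
- a *mask* block of the remaining dimension $d_0\ge d/4$.

The *working* coordinates are $(\mathbf x,\mathbf v)$. Choose vectors $\mathbf u_j$ in the blocks $\mathbf x_j$, and mutually orthogonal *keys* $\mathbf v_1,\dots,\mathbf v_M$ in the block $\mathbf v$, all of norm $10$. Set $r_j=\|\mathbf x_j-\mathbf u_j\|$ and $r_0=0$.

Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. Define

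$$\phi_j=\frac{\chi(r_{j-1}+1)}{1+r_j^2},\qquad\Theta_j=\chi\Big(4+\sum_{i\ge j}\chi(r_i)^2\Big),\qquad\Phi=\sum_j\Theta_j\phi_j,$$

$$\varrho(\mathbf x_j)=\int_0^{\|\mathbf x_j\|}(1-\chi(t-6))\,dt,\qquad\mathbf o=\mathbf v-\sum_j\chi(r_{j-1})\mathbf v_j,$$

$$f_{\rm ch}=\sum_j(\varrho(\mathbf x_j)-\phi_j),\qquad f_0=f_{\rm ch}+\Phi,\qquad f_1=\sqrt{1+\|\mathbf o\|^2}-\chi(\|\mathbf o\|)\Phi.$$

Let $f=f_0+f_1$. Obtain $f_0^{[j]}$ and $f_1^{[j]}$ by replacing $\chi(r_i)$ and $\chi(r_i+1)$ with zero for all $i\ge j$. A point *hits key $j$* if

$$\Big\|\mathbf v-\sum_{i<j}\chi(r_{i-1})\mathbf v_i-\mathbf v_j\Big\|\le5.$$

**Lemma D.1.** *There is an absolute constant $C_0$ such that:*

1. *$\|\nabla^2f\|\le C_0$, $\|\nabla f_0\|\le C_0\sqrt M$, $\|\nabla f_1\|\le C_0$, and $f(\mathbf 0)-\inf f\le M+12$. The gradient bounds also hold for $f_0^{[j]}$ and $f_1^{[j]}$.*
2. *If $r_M>5$, then $\|\nabla f\|\ge1/C_0$.*
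3. *On the open set where $r_i>5$ for all $i\ge j$, we have $(f_0,f_1)=(f_0^{[j]},f_1^{[j]})$.*
4. *Among the hidden vectors, $f_0^{[j]}$ involves only $\mathbf u_{<j}$, and $f_1^{[j]}$ only $\mathbf u_{\le j}$ and $\mathbf v_{\le j}$. On the open set of points missing key $j$, $f_1^{[j]}$ does not involve $\mathbf u_j$.*

*Proof.* (1) The gradient of $f_{\rm ch}$ has bounded blocks, and its Hessian is block tridiagonal with bounded blocks.

Put $\Sigma=\sum_{i\ge j}\chi(r_i)^2$. Then $\|\nabla\Sigma\|^2\le C\Sigma$, and $\nabla^2\Sigma$ is block diagonal and bounded. The derivatives of $\Theta_j$ vanish unless $\Sigma\le1$. So each $\Theta_j\phi_j$ has bounded first and second derivatives.

If $\phi_j\ne0$, then $r_{j-1}<4$, and hence $\Theta_i=0$ for all $i<j$. The open sets $\{\Theta_j\phi_j\ne0\}$ are therefore disjoint, and $0\le\Phi\le1$. The derivative bounds for $\Phi$ hold on these sets and on the interior of their complement, and so everywhere by continuity.

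Orthogonality of the keys bounds the first and second derivatives of the map $\mathbf o$ in operator norm. The chain and product rules now give the stated derivative bounds. The same argument applies to the truncated functions. Finally,

$$f=f_{\rm ch}+(1-\chi(\|\mathbf o\|))\Phi+\sqrt{1+\|\mathbf o\|^2}\ge-M,\qquad f(\mathbf 0)\le1+\sqrt{101}<12.$$

(2) Since $\chi'\le0$ and $\Phi\ge0$, we have $\|\nabla_{\mathbf v}f\|\ge\|\mathbf o\|/\sqrt{1+\|\mathbf o\|^2}$. This settles the case $\|\mathbf o\|\ge1$. Otherwise

$$\nabla_{\mathbf x}f=\nabla f_{\rm ch}+(D_{\mathbf x}\mathbf o)^\top\nabla_{\mathbf v}f,$$

so $\|\nabla f_{\rm ch}\|\le C\|\nabla f\|$. Let $j$ be the first index with $r_j>3$. Then

$$\nabla_{\mathbf x_j}f_{\rm ch}=\nabla\varrho(\mathbf x_j)+\beta_j\frac{\mathbf x_j-\mathbf u_j}{r_j},\qquad\beta_j\ge\frac{2r_j}{(1+r_j^2)^2}.$$

The two summands have nonnegative inner product, because $\nabla\varrho$ points outward and vanishes for $\|\mathbf x_j\|\le10$. If $\|\mathbf x_j\|\ge11$, the first has norm one. Otherwise $3<r_j\le21$, and $\beta_j\ge c$.

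(3) This is immediate from the definitions.

(4) After truncation, $\phi_i=0$ for $i>j$, and the keys after $j$ disappear from $\mathbf o$. Also $\Theta_j=1$, so $\phi_j$ cancels in $f_0^{[j]}$. The vector $\mathbf u_j$ enters $f_1^{[j]}$ only through $\chi(\|\mathbf o\|)\phi_j$. If this product is nonzero, then $\chi(r_{j-1})=1$ and $\|\mathbf o\|<5$, so the point hits key $j$. $\square$

### D.2. The Oracle

**Lemma D.2.** *There is a finite sum $H(s)=\sum_i\omega_ie^{-t_is}$ with $t_i\in[1/2,1]$, $\sum_i\omega_i=1$, $\|\omega\|_1\le e^{\ell/4}$, and*

$$H(s)^2\le e^{-3s/4}\min\Big\{1,\frac{144S}{\kappa^2s}\Big\}\qquad(0<s\le a\eta_{\max}^2).\tag{8}$$

*Proof.* Let $n=\lfloor\kappa/12\rfloor$. If $n=0$, then $\kappa<\ell$, so $S<\ell$ and $s\le S$. In that case $H(s)=e^{-s/2}$ works.

Otherwise put $D=\max\{1,2n/S\}\le\ell/S$ and $\zeta=D(1-e^{-s/(2n)})$. We have $\zeta\le1$. This is clear if $D=1$. If $D>1$, then $S<2n\le\ell$, so $s\le S$ and $\zeta\le s/S$. The inequality $1-e^{-u}\ge ue^{-u/2}$ also gives $\zeta\ge(s/S)e^{-s/4}$.

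With $\mathsf T_i$ the Chebyshev polynomials, set

$$H(s)=\frac{e^{-s/2}}{2n+1}\sum_{i=-n}^n\mathsf T_{|i|}(1-2\zeta).$$

Then $H(0)=1$, and the exponents are $1/2+i/(2n)$ for $0\le i\le n$. Writing $\zeta=\sin^2\varphi$, the sum equals $\sin((2n+1)\varphi)/\sin\varphi$. Its magnitude is at most $\min\{2n+1,\zeta^{-1/2}\}$. Since $2n+1\ge\kappa/12$, (8) follows.

As a polynomial in $e^{-s/(2n)}$, the expression $1-2\zeta$ has coefficient $\ell_1$-norm $4D-1$. The recurrence $\mathsf T_{i+1}(x)=2x\mathsf T_i(x)-\mathsf T_{i-1}(x)$ then gives

$$\|\omega\|_1\le(8D)^n\le Z^{3n}\le Z^{\kappa/4}=e^{\ell/4}.\qquad\square$$

**Lemma D.3.** *Let $\mathbf A,\mathbf B$ lie in the working coordinates, with $\|\mathbf A\|\le G/2$ and $\|\mathbf B\|\le2C_0^2\gamma$. There is a gradient law with mean $\mathbf A+\mathbf B$, variance at most $\sigma_g^2$, norm at most $G$, and zero spare coordinate, with the following property. If all clients use it at a scaling $\eta\le\eta_{\max}$, the law $P$ of the received signal satisfies*

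$$\mathrm{KL}(P\,\|\,P^0_{\mathbf A,\eta})\le C\gamma^2\psi(\eta)/\sigma_z^2,$$

*where the law $P^0_{\mathbf A,\eta}$ does not depend on $\mathbf B$.*

*Proof.* Put $\theta=\min\{1/2,\sigma_g^2/(4G^2)\}$ and $\Omega=\|\omega\|_1/\theta$. The gradient is $\mathbf g=\mathbf A+V\mathbf B+\boldsymbol\xi$, drawn as follows.

- With probability $1-\theta$, take $V=0$ and $\boldsymbol\xi=\mathbf 0$.
- For each $i$, with probability $|\omega_i|/\Omega$, take $V=\Omega\operatorname{sgn}\omega_i$. Take $\boldsymbol\xi$ uniform on the centered sphere in the mask block whose radius makes $\|\mathbf g\|^2=t_iG^2$.

This radius exists because $\Omega\|\mathbf B\|\le CGe^{-3\ell/4}/\theta\le G/5$ and $(1/2+1/5)^2<1/2$. Since $\mathbb EV=1$, the mean is $\mathbf A+\mathbf B$. The variance is at most $\mathbb E\|\mathbf g-\mathbf A\|^2\le4\theta G^2\le\sigma_g^2$.

Let $s_k=c_k\eta^2$. By (2), $\pi_k=\Pr(I_k=1)$ does not depend on $\mathbf B$, and

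$$\pi_k\ge\tfrac12e^{-s_k/4},\qquad\mathbb E[I_kV_k]=H(s_k).$$

Define $P^0_{\mathbf A,\eta}$ as the law of $\eta\sum_kp_kI_k\mathbf A+\mathbf z$. The true signal has the additional term $\mathbf X=\eta(U\mathbf B+\boldsymbol\Xi)$, where

$$U=\sum_kp_kI_kV_k,\qquad\boldsymbol\Xi=\sum_kp_kI_k\boldsymbol\xi_k.$$

*Case $b\eta^2\le8\ell$.* Condition on $I=(I_k)_k$, which can only increase the divergence on average. We use $\mathrm{KL}\le\ln(1+\chi^2)$ and the Gaussian mixture identity

$$1+\chi^2(\mathbf X+\mathbf z\,\|\,\mathbf z)=\mathbb E\exp(\langle\mathbf X,\mathbf X'\rangle/\sigma_z^2),$$

where $\mathbf X'$ is a conditionally independent copy (Ingster & Suslina, 2003).

A uniform unit vector in $\mathbb R^n$ has first coordinate $\xi_1$ with $\mathbb Ee^{t\xi_1}\le e^{t^2/(2n)}$. Given $I$ and $U$, the vector $\boldsymbol\Xi$ is rotation invariant in the mask block and has norm at most $G$. Apply this bound to $\langle\boldsymbol\Xi,\boldsymbol\Xi'\rangle$, and then Hoeffding's lemma to $UU'\in[-\Omega^2,\Omega^2]$:

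$$\mathrm{KL}\le\frac{\eta^2\|\mathbf B\|^2}{\sigma_z^2}\,\mathbb E\big[\mathbb E[U\mid I]^2\big]+\frac{\eta^4}{2\sigma_z^4}\Big(\|\mathbf B\|^4\Omega^4+\frac{G^4}{d_0}\Big).\tag{9}$$

We have $\mathbb E[U\mid I]=\sum_kp_kI_kH(s_k)/\pi_k$. Jensen's inequality and (8) give

$$\eta^2\,\mathbb E\big[\mathbb E[U\mid I]^2\big]\le\eta^2\sum_kp_k\frac{H(s_k)^2}{\pi_k}\le288\,\psi(\eta).$$

For the second term of (9), note that $b\eta^2\le8S$ in this case. By (7), $\eta^4/\psi(\eta)\le64\ell^3e^{\ell/2}/b$. Since $d_0\ge e^{3\ell}/4$, the parenthesis in (9) is at most $C\gamma^2G^2e^{-\ell}\theta^{-4}$. The second term is therefore at most

$$\frac{\gamma^2\psi(\eta)}{\sigma_z^2}\cdot\frac{CG^2\ell^3e^{-\ell/2}}{b\sigma_z^2\theta^4},$$

and the last factor is below one for small $\gamma_0$.

*Case $b\eta^2>8\ell$.* Here $S=\kappa=\ell$ and $\psi(\eta)=e^{-b\eta^2/16}/(b\ell)$. A gradient other than $\mathbf A$ is transmitted with probability at most $e^{-b\eta^2/2}$. Joint convexity of KL gives

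$$\mathrm{KL}\le\frac{\mathbb E\|\mathbf X\|^2}{2\sigma_z^2}\le\frac{2\eta^2G^2e^{-b\eta^2/2}}{\sigma_z^2}.$$

The ratio of this bound to $\gamma^2\psi(\eta)/\sigma_z^2$ is

$$2\ell e^{2\ell}\,b\eta^2e^{-7b\eta^2/16}\le16\ell^2e^{-3\ell/2}\le1.\qquad\square$$

### D.3. Proof of (5)

**Instance.** Let $\beta=2C_0\gamma$ and $M=\lfloor c'L\Delta/\gamma^2\rfloor$, with $c'$ a small absolute constant. Then $M\le(G/\gamma)^2\le d^{2/3}$. Give every client the objective

$$F(\mathbf w)=\frac{C_0\beta^2}L\,f\Big(\frac{L\mathbf w}{C_0\beta}\Big).$$

Below we identify queries with their rescaled versions. Each client uses the oracle of Lemma D.3 with $\mathbf A=\beta\nabla f_0$ and $\mathbf B=\beta\nabla f_1$.

By Lemma D.1 and $L\Delta\le G^2$, the objective is $L$-smooth, its gap is at most $\Delta$, and $\mathbf A,\mathbf B$ satisfy the required bounds. Moreover, $\|\nabla F\|\ge2\gamma$ whenever $r_M>5$.

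Draw the $\mathbf u_j$ independently and uniformly. Independently of these, draw each $\mathbf v_j$ uniformly subject to orthogonality to the earlier keys. If $\mathbf u$ is uniform on the radius-$10$ sphere of an $n$-dimensional subspace, then every fixed $\mathbf x$ satisfies

$$\Pr(\|\mathbf x-\mathbf u\|\le5)\le e^{-3n/8}.\tag{10}$$

Indeed, the event forces cosine at least $\sqrt3/2$ between $\mathbf u$ and the projection of $\mathbf x$. The exponential moment bound above then gives (10).

**Auxiliary run.** Start in stage $1$. In stage $j\le M$, build the oracle from $f_0^{[j]}$ and $f_1^{[j]}$. Move to stage $j+1$ after a round whose query hits key $j$. After stage $M$, use the true oracle. Treat the output as one last query that receives no reply.

Call a query in stage $j$ *lucky* if $r_i\le5$ for some $i\ge j$. By Lemma D.1(4), the queries made through the end of stage $i$ are independent of $\mathbf u_i$. Since $d_1\ge d^{1/3}/3-1$, (10) bounds the probability of any lucky query by

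$$(T+1)Me^{-3d_1/8}\le\tfrac14.$$

By Lemma D.1(3), the true and auxiliary runs can be coupled to agree unless a query is lucky.

Accuracy and Markov's inequality imply that the true output has $r_M\le5$ with probability at least $3/4$. So with probability at least $1/2$, the runs agree and all $M$ stages are completed.

**Cost of one stage.** Let $\Lambda=c''\sigma_z^2d/\gamma^2$. Call a stage *cheap* if it is completed and the sum of $\psi(\eta_t)$ over its rounds, excluding the last, is at most $\Lambda$.

Condition on reaching stage $j$, the server's randomness, the history so far, and $(\mathbf u_i,\mathbf v_i)_{i<j}$. The key $\mathbf v_j$ is still uniform on a sphere in a subspace of dimension at least $d/4$. Stop, before the reply, at the first query that hits this key or would take the stage's cost above $\Lambda$. Also stop if the rounds run out.

Let $\mathbb P$ be the joint law of the key and the stopped transcript. Let $\mathbb P^0$ be the same law when replies are drawn from $P^0_{\mathbf A,\eta_t}$. Lemma D.3 and the chain rule give

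$$\mathrm{KL}(\mathbb P\|\mathbb P^0)\le C\gamma^2\Lambda/\sigma_z^2=Cc''d.$$

Under $\mathbb P^0$ the replies can be generated independently of $\mathbf v_j$, by Lemma D.1(4). Hence (10) gives $\mathbb P^0(\text{hit})\le Te^{-3d/32}\le e^{-d/16}$. Data processing for the indicator of a hit yields

$$\Pr(\text{stage }j\text{ is cheap})\le\frac{Cc''d+\ln2}{d/16}\le\frac18$$

for a small absolute constant $c''$.

**Total cost.** By Markov's inequality, the probability that at least $M/2$ stages are cheap is at most $1/4$. So with probability at least $1/4$, the runs agree and at least $M/2$ stages each cost more than $\Lambda$. Therefore

$$\mathbb E\sum_t\psi(\eta_t)\ge M\Lambda/8\ge cN.$$

Some fixed choice of the hidden vectors attains this average, which proves (5).

### D.4. Proof of (6)

Take an instance from Appendix D.3 that satisfies (5). Form an adjacent collection in which client $k$ always returns $g_0$ times the spare unit vector, where $g_0^2=G^2b/(32c_k)$.

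Condition on the past transcript and $\eta_t$. In the original instance, the spare coordinate of $\mathbf y^t$ is $\mathcal N(0,\sigma_z^2)$. In the adjacent one, it is shifted by $\eta_tp_kg_0$ with probability $e^{-b\eta_t^2/32}$. By Pinsker's inequality, the conditional divergence is at least

$$c\,e^{-b\eta_t^2/16}\min\Big\{1,\frac{\eta_t^2p_k^2g_0^2}{\sigma_z^2}\Big\}\ge c\,\frac{p_k^2g_0^2}{\sigma_z^2}\,\psi(\eta_t).$$

The last step holds because (7) gives $p_k^2g_0^2S/(b\kappa^2\sigma_z^2)\le1$ for small $\gamma_0$.

The zCDP guarantee bounds the KL divergence between the transcripts by $\rho_k$. The chain rule, (5), and $c_k\le a$ now give (6). This completes the proof of Theorem 2.3. $\square$

## E. Feasibility

*Proof of Corollary 2.4.* For achievability, choose

$$m=\lceil2\kappa\rceil,\qquad\eta^2=\frac1a\min\Big\{\frac S{576\kappa^2},\tau\Big\},\qquad\alpha=\frac{\gamma^2\eta^2}{40L\sigma_z^2d},\qquad T=\Big\lceil\frac{320N}{\eta^2}\Big\rceil.$$

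Since $m\le3\kappa$, we have $\eta_t\le8m\eta\le\sqrt{S/a}\le\eta_{\max}$. The average dropped-weight envelope is at most $a\eta^2\le\tau$.

By (7), $24ma\eta^2\le S/(8\kappa)\le1/(4\sqrt Z)$. Hence

$$\bar{\mathcal B}_m\le Z^{-\kappa}/16\le e^{-\ell}/16,$$

and the last term of (4) is at most $\gamma^2/64$.

For small $\gamma_0$, we have $\sigma_z^2d/\eta^2\ge b\sigma_z^2d\ge\sigma_g^2+G^2$. This gives $\alpha\le1/(12L)$ and bounds the sum of the two middle terms by $\gamma^2/4$. The first term is at most $\gamma^2/2$, so the algorithm is $\gamma$-accurate. Since $N/\eta^2\ge1$, we also have $T\le CT^\star$ and $\rho_k\le C\rho_k^\star$.

For the converse, we have $\psi(\eta)\le S/(b\kappa^2)$. The inequality $ue^{-u}\le1-e^{-u}$ also gives $\psi(\eta)\le16\bar{\mathcal E}(\eta)/b$. Substituting each into (5) yields $T\ge cbN\kappa^2/S$ and $T\ge cbN/\tau$. Together these give $T\ge c(b/a)T^\star$. The privacy bound is (6). $\square$

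## F. Limitations and Scope

Theorem 2.1 holds in every dimension, but its exponential estimate is useful only for small $a\eta^2$. The constants have not been optimized, and we report no experiments. Its participation bounds are time averages; Corollary 2.4 handles per-round limits.

The converse concerns high dimension at a fixed power budget, horizons up to $\exp(d^{1/4})$, and general stochastic oracles. Its bounds differ from the upper bounds by a factor of order $a/b$, which we leave open. It does not cover servers with instantaneous channel knowledge or clients with a different transmit rule.

Privacy refers to the aggregate transcript and to replacement of a client's oracle. Additional per-record structure can allow smaller record-level privacy costs.
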